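# The Number of Variational Fourier Features for Matérn Processes in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Fourier features are inducing variables whose covariance with a Gaussian process is sinusoidal throughout a given domain. A full grid of frequencies has size exponential in the input dimension $D$. We ask what the best choice of frequencies achieves, measured by the fraction of the prior variance that it explains. For the product Matérn-$\frac32$ kernel on the unit cube with lengthscale $\sqrt{3D}/c$, polynomially many inducing points explain any fixed fraction below one, whereas $\exp\big((c/8+o(1))\sqrt D\log D\big)$ frequencies are necessary and sufficient. The same threshold holds for features of any shape, if they must remain useful when the lengthscale of each input is increased separately. For the product Matérn-$\frac52$ kernel, $M$ sinusoids explain at most a fraction $M(8/9)^D$, at every lengthscale. For isotropic Matérn kernels on a ball of fixed radius, we find the exact limit of the best explained fraction when $\log M$ is proportional to $\sqrt D\log D$, and show that sums of $M$ ridge functions do no better.

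**Keywords:** Gaussian processes, Fourier features, variational inference, curse of dimensionality

## 1 Introduction

Two ideas are widely used to make Gaussian process (GP) models affordable. The variational approach (Titsias, 2009) keeps the prior and summarizes the posterior through $M$ inducing variables. Random Fourier features (Rahimi and Recht, 2007) replace the prior by a sum of $M$ sinusoids. Hensman et al. (2018) joined the two. Their Variational Fourier Features (VFF) are inducing variables whose covariance with the process is exactly sinusoidal on a box containing the data. The sinusoids do not involve the kernel parameters, so regression reads the data only once, even when the lengthscales are learned.

The weak point is the input dimension $D$. The frequencies fill a tensor grid, which makes $M$ exponential in $D$; Dutordoir et al. (2020) call this the main flaw of the method. Neither parent method suggests that it is unavoidable. The mean square error of a random Fourier estimate of a kernel value has a bound free of $D$, and inducing points can also cope with large $D$ when the domain is a fixed number of lengthscales wide (Section 5). Hensman et al. therefore proposed to select or optimize a sparse set of frequencies, or to project the inputs.

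In this work we optimize over all such choices. Our criterion is the fraction of the prior variance explained by features that have the prescribed form on the whole domain. We make the following contributions.

- For product Matérn-$\frac32$ kernels on a cube with long lengthscales, we find a sharp threshold for $\log M$, whenever that threshold grows faster than $\log D$. Below it, every set of frequencies explains a vanishing fraction. Above it, an explicit sparse grid explains almost everything. For product Matérn kernels of order above two, exponentially many frequencies are needed at every lengthscale.
- For orders $\frac32$ and $\frac52$, we prove corresponding lower bounds for features of any shape that are fixed before the lengthscales of the individual inputs are known. For order $\frac32$ the threshold is the same, so sparse Fourier grids have the optimal exponent among all such single-pass constructions.
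- For isotropic Matérn kernels of every order on a ball of fixed radius, we obtain the limiting explained fraction as an explicit function of $\log M/(\sqrt D\log D)$. One-hidden-layer networks and low-dimensional projections cannot improve on it.

Section 2 sets up the problem and reviews earlier work. Section 3 treats separable kernels and Section 4 isotropic ones. Section 5 compares the costs with those of inducing points, and Section 6 discusses the scope of the results. The appendices contain the supporting calculations.

## 2 Background

We first fix the models and define the explained variance. We then turn the problem into one about quadrature, which is where most of the related work lies.

### 2.1 Gaussian process models

Let $f\sim\mathcal{GP}(0,k)$, where $k(x)=\int e^{i\omega\cdot x}\,d\mu(\omega)$ for a symmetric probability measure $\mu$ on $\mathbb R^D$. The isotropic Matérn-$\nu$ kernel with lengthscale $\ell$ has parameter $\lambda=\sqrt{2\nu}/\ell$ and spectral density proportional to $(\lambda^2+|\omega|^2)^{-\nu-D/2}$. Equivalently, $\omega=SZ$, where $Z$ is standard normal in $\mathbb R^D$ and $S=\lambda/\chi_{2\nu}$ is independent of $Z$. A product Matérn kernel is a product of univariate ones with parameters $\lambda_1,\dots,\lambda_D$.

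We write $\mathcal H$ for the reproducing kernel Hilbert space (RKHS) of $k$ on a domain $\Omega$. On $[0,1]$, the squared norms for $\nu=\frac12$ and $\nu=\frac32$ are (Durrande et al., 2016)

$$
\frac1{2\lambda}\int_0^1(\lambda g+g')^2+g(0)^2,
\qquad
\frac1{4\lambda^3}\int_0^1(\lambda^2g+2\lambda g'+g'')^2+g(0)^2+\frac{g'(0)^2}{\lambda^2}.
\tag{1}
$$

In both cases $\|1\|_{\mathcal H}^2=1+\lambda/(2\nu+1)$.

### 2.2 Variational approximations and explained variance

Inducing variables $u_m$ are jointly Gaussian with $f$. Their *features* are the functions $\operatorname{cov}(u_m,f(\cdot))$ on $\Omega$. For a set $V$ of real functions that is closed under scalar multiplication, define

$$
Q_V(x)=\sup\{g(x)^2:\ g\in V\cap\mathcal H,\ \|g\|_{\mathcal H}\le1\}.
$$

If $V$ is a closed subspace of $\mathcal H$, then $1-Q_V(x)=\operatorname{dist}(k(\cdot-x),V)^2$.

A variable of unit variance has a feature of norm at most one. So if the features span $V$, then $\operatorname{var}\mathbb E[f(x)\mid\mathbf u]\le Q_V(x)$. Equality holds for the RKHS construction of Hensman et al., in which $\mathbf K_{\mathbf{uu}}$ is the Gram matrix of the features. Padding the domain cannot increase $Q_V$, since restriction does not increase norms.

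Let $\mathcal F_M$ be the set of real functions of the form $\sum_{m=1}^Mc_me^{i\omega_m\cdot y}$ on $\Omega$, with arbitrary $\omega_m\in\mathbb R^D$. A sine and cosine pair counts as two terms. The quantity $Q_{\mathcal F_M}(x)$ covers every way of choosing frequencies, including choices that depend on the data.

For Gaussian noise of variance $\sigma^2$ and data drawn from the model, the optimal approximation in the RKHS construction has expected KL divergence to the posterior at most $\sigma^{-2}\sum_n(1-Q_V(x_n))$ (Burt et al., 2019). In the other direction, a small $Q_V$ means that the data are ignored. Write $p$ for the prior, and recall that the evidence lower bound (ELBO) is $\mathbb E_q\log p(\mathbf y\mid f)-\mathrm{KL}[q\|p]$.

**Lemma 1.** *Suppose that $\sup_f\log p(\mathbf y\mid f)-\mathbb E_p\log p(\mathbf y\mid f)\le B$, and that the ELBO of $q$ is at least that of $p$. Let $x\in\Omega$.*

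1. *If the mean function $m_q$ lies in $V$, then $m_q(x)^2\le2B\,Q_V(x)$.*
2. *If $q=q(\mathbf u)p(f\mid\mathbf u)$ and $V$ contains the span of the features, then $\mathrm{KL}[q(f(x))\,\|\,p(f(x))]\le B\,Q_V(x)$.*

*Proof.* The hypotheses give $\mathrm{KL}[q\|p]\le B$. For a finite linear combination $\xi$ of values of $f$, the Donsker–Varadhan inequality gives $s\,\mathbb E_q\xi\le B+\frac12s^2\operatorname{var}_p\xi$ for all real $s$. Hence $(\mathbb E_q\xi)^2\le2B\operatorname{var}_p\xi$. This says that $\|m_q\|^2_{\mathcal H}\le2B$, which proves part 1.

For part 2, write $f(x)=\rho\xi+\sqrt{1-\rho^2}\,\xi'$, where $\xi$ is the standardized version of $\mathbb E[f(x)\mid\mathbf u]$ and $\rho^2\le Q_V(x)$. Under both $p$ and $q$, the variable $\xi'$ is standard normal and independent of $\mathbf u$. This Ornstein–Uhlenbeck step multiplies the relative entropy to the standard normal by at most $\rho^2$ (Bakry et al., 2014, Chapter 5). ∎

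Neither part assumes that $q$ is Gaussian. With $N$ observations, $B=O(N)$ for logistic and probit likelihoods, and for Gaussian noise of fixed variance with bounded observations.

### 2.3 Linking features and quadrature

A *test function* is the transform $G(\omega)=\int e^{i\omega\cdot y}\,d\gamma(y)$ of a finite complex measure on $\Omega$. Norms and inner products of test functions are taken in $L^2(\mu)$, so $\|G\|^2=\mathbb E|\int f\,d\gamma|^2$. For $g\in\mathcal H$, put $L_g(G)=\int g\,d\gamma$. With $e_x(\omega)=e^{i\omega\cdot x}$, the reproducing property gives

$$
L_g(e_x)=g(x),\qquad |L_g(G)|\le\|g\|_{\mathcal H}\,\|G\|.
\tag{2}
$$

If $g\in\mathcal F_M$, then $L_g(G)=\sum_mc_mG(\omega_m)$ is a quadrature rule with $M$ nodes and unrestricted weights. We use three elementary facts.

- **(F1)** If $\Lambda$ is the largest eigenvalue of the Gram matrix of $G_1,\dots,G_n$, then $\sum_i|L_g(G_i)|^2\le\Lambda\|g\|_{\mathcal H}^2$. To see this, apply (2) to $\sum_i\overline{L_g(G_i)}\,G_i$.
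- **(F2)** A square matrix satisfies $|\operatorname{tr}\mathbf Z|^2\le\operatorname{rank}(\mathbf Z)\,\|\mathbf Z\|_F^2$, because its trace is bounded by the sum of its singular values.
- **(F3)** Let $\|G_0\|\le1$, $\sum_{i\ge1}\|G_i\|^2\le\frac12$ and $v^2=\sum_{i\ge1}|\langle G_0,G_i\rangle|^2$. Then the Gram matrix of $G_0,G_1,\dots$ has largest eigenvalue at most $1+2v^2$. Indeed, its quadratic form at $(c_0,\mathbf c)$ is at most $|c_0|^2+2v|c_0||\mathbf c|+\frac12|\mathbf c|^2\le(1+2v^2)|c_0|^2+|\mathbf c|^2$.

### 2.4 Earlier approaches

Work on the dimension problem has pruned the grid (Cheema and Rasmussen, 2024), selected basis functions (Van Soom and De Boi, 2026), replaced sinusoids by splines (Cunningham et al., 2023), or moved the model to a sphere (Dutordoir et al., 2020). We know of no earlier lower bound for VFF with free frequencies. Donhauser et al. (2021) observed the related fact that simple functions can have diverging RKHS norms in high dimensions.

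Our use of (F2) descends from the Schur product technique of Vybíral (2020) and Hinrichs et al. (2021). For tensor product quadrature, that technique gives bounds of the form $Q\le CM$, and Theorem 3(i) is a result of this type. For Matérn-$\frac32$, the constant feature forces $C\ge\prod_d(1+\lambda_d/4)^{-1}$, so no such bound can reach the true threshold. We get past this by applying (F2) to a suitable submatrix. Lemma 5 refines the familiar argument that a small subspace cannot approximate many nearly orthogonal targets (see Hsu, 2025).

Typical-set counting for tensor product fields appears in Lifshits and Tulyakova (2006), and our frequency sets are standard sparse grids (Novak and Ritter, 1999; Wasilkowski and Woźniakowski, 1999). Squared polynomials that vanish at the nodes are a classical device for spherical designs (Delsarte et al., 1977). Oskolkov (1997) and Eldan and Shamir (2016) studied ridge approximation of radial functions in $L^2$. The variational objective imposes the much stronger RKHS norm.

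## 3 Fourier features for separable kernels

In this section $\Omega=[0,1]^D$ and $k$ is a product Matérn kernel. Other boxes reduce to this one by rescaling. We write $Q_V^\lambda$ to show the parameters, and $\lambda'\le\lambda$ to mean that $0<\lambda'_d\le\lambda_d$ for all $d$. This range allows an input to become nearly irrelevant, as in automatic relevance determination. Define

$$
\mathcal E=\sum_{d=1}^D\frac{\lambda_d}4\log\frac1{\lambda_d}.
$$

**Theorem 2.** *Let $\nu=\frac32$, and let $\lambda$ depend on $D$ so that $\max_d\lambda_d\to0$ and $\mathcal E/\log D\to\infty$. Fix $\delta\in(0,1)$. The following limits hold as $D\to\infty$, uniformly in $x\in\Omega$.*

*(i) If $\log M\le(1-\delta)\mathcal E$, then $Q^\lambda_{\mathcal F_M}(x)\to0$.*

*(ii) If $V$ is any linear space of functions with $\log\dim V\le(1-\delta)\mathcal E$, then $\inf_{\lambda'\le\lambda}Q_V^{\lambda'}(x)\to0$.*

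*(iii) There is a space $V$ spanned by at most $e^{(1+\delta)\mathcal E}$ sinusoids, with frequencies in $\pi\mathbb Z^D$, such that $\inf_{\lambda'\le\lambda}Q_V^{\lambda'}(x)\to1$.*

Smoother kernels fare worse, and rougher ones fare better.

**Theorem 3.** *(i) Let $\nu>2$ and $\kappa=3(\nu-1)/(\nu-2)$. For all $\lambda$, $D$, $M$ and $x\in\Omega$,*

$$
Q^\lambda_{\mathcal F_M}(x)\le M\max(1-1/\kappa,\ 3/\kappa)^D.
$$

*For $\nu=\frac52$ the right side is $M(8/9)^D$.*

*(ii) Let $\nu=\frac52$. If $V$ is a linear space with $\dim V\le e^{D/100}$, then $\inf_{\lambda'\le\lambda}Q_V^{\lambda'}(x)\to0$ as $D\to\infty$, uniformly in $\lambda$ and $x$.*

*(iii) Let $\nu=\frac12$ and $\lambda_d=c/D$, with $c>0$ and $\varepsilon\in(0,1)$ fixed. For large $D$, some space spanned by $D^{O(1/\varepsilon)}$ sinusoids has $Q_V\ge1-\varepsilon$ on $\Omega$.*

### 3.1 The trouble with free frequencies

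For the lower bounds, we translate the cube so that $x=0$ and $e_x=1$. When $\nu>2$, polynomials of degree at most two in each $\omega_d$ are limits of difference quotients, both pointwise and in $L^2(\mu)$. We count them as test functions, with $L_g$ given by derivatives of $g$.

Suppose that for each $d$ we have a univariate test function $h_d$ with

$$
h_d(0)=0,\qquad\langle1,h_d\rangle=\|h_d\|^2=p_d.
\tag{3}
$$

Then $h_d\perp1-h_d$ and $\|1-h_d\|^2=1-p_d$. For $A\subset\{1,\dots,D\}$, the functions

$$
H_A=\prod_{d\in A}h_d(\omega_d)\prod_{d\notin A}(1-h_d(\omega_d))
$$

are orthogonal and sum to one. Moreover $\|H_A\|^2=\mathbb P(\mathbf A=A)$, where the random set $\mathbf A$ contains each $d$ independently with probability $p_d$. We abbreviate products such as $\prod_{d\in A}w_d$ to $w_A$.

**Lemma 4.** *Let $w_d>0$, and let $a_d,b_d$ be univariate test functions with $a_db_d=w_dh_d(1-h_d)$. Let $\Lambda_d$ be the largest eigenvalue of the Gram matrix of $(1-h_d,\ a_d,\ b_d,\ w_dh_d)$. For every real $T$,*

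$$
Q_{\mathcal F_M}(0)^{1/2}\le\mathbb P\big(w_{\mathbf A}^2<e^T\big)^{1/2}+\Big(Me^{-T}\prod_d\Lambda_d\Big)^{1/2}.
$$

*Proof.* Take $g\in\mathcal F_M$ with $\|g\|_{\mathcal H}\le1$, and put

$$
\Theta(\omega)=\bigotimes_{d=1}^D\begin{pmatrix}1-h_d&a_d/\sqrt{w_d}\\ b_d/\sqrt{w_d}&h_d\end{pmatrix}(\omega_d).
$$

Each factor has determinant zero, so $\Theta(\omega)$ has rank at most one. Its rows and columns are indexed by subsets, and $\Theta_{AA}=H_A$.

Let $\mathcal A=\{A:w_A^2\ge e^T\}$ and $\mathbf Z=(L_g(\Theta_{AB}))_{A,B\in\mathcal A}$. This is a submatrix of $\sum_mc_m\Theta(\omega_m)$, so its rank is at most $M$. We have

$$
g(0)=L_g\Big(\sum_{A\notin\mathcal A}H_A\Big)+\operatorname{tr}\mathbf Z,
$$

and (2) bounds the first term by $\mathbb P(\mathbf A\notin\mathcal A)^{1/2}$.

The functions $\sqrt{w_Aw_B}\,\Theta_{AB}$ are the tensor products of the four functions in the statement. Their Gram matrix therefore has largest eigenvalue $\prod_d\Lambda_d$. Since $w_Aw_B\ge e^T$ for $A,B\in\mathcal A$, (F1) gives $\|\mathbf Z\|_F^2\le e^{-T}\prod_d\Lambda_d$. Now apply (F2). ∎

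*Proof of Theorem 3(i).* In each coordinate let $z=\omega/(\mathbb E\omega^2)^{1/2}$. The representation $\omega=SZ$ gives $\mathbb Ez^4=\kappa$. Take

$$
p=1/\kappa,\quad h=pz^2,\quad w=1,\quad a=\sqrt p\,z+h,\quad b=\sqrt p\,z-h.
$$

Then (3) holds and $ab=h(1-h)$. The functions $1-h$, $h$ and $z$ are orthogonal, so the Gram matrix has nonzero eigenvalues $1-p$, $3p$ and $2p$. Apply Lemma 4 with $T=0$. ∎

### 3.2 Features that do not depend on the lengthscales

Without sinusoids, we need another source of low rank. We obtain it by switching inputs off at random.

**Lemma 5.** *Assume (3). Let $\theta\in(0,1)$, and let $v_d\ge1$ satisfy $8\theta p_dv_d\le1-\theta$. Let $\mathbf A'$ contain each $d$ independently with probability $\theta p_d$. For every linear space $V$ of dimension at most $M$ and every real $T$,*

$$
\inf_{\lambda'\le\lambda}Q_V^{\lambda'}(0)^{1/2}\le\mathbb P\big(v_{\mathbf A'}<e^T\big)^{1/2}+\Big(Me^{-T+\theta\sum_dp_d}\Big)^{1/2}.
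$$

*Proof.* The spectral densities for different parameters are comparable, so their RKHSs coincide as sets. We may assume that $V$ lies in this set. The value $L_g(G)$ is linear in $g$ and does not depend on the parameters.

Let $J$ contain each $d$ independently with probability $\theta$. Kernel $J$ has parameter $\lambda_d$ for $d\in J$ and $\varepsilon\lambda_d$ otherwise, and we mark its norms with the subscript $J$. Choose $g_J\in V$ with $\|g_J\|_J\le1$ such that $g_J(0)\ge0$ attains $Q_V(0)^{1/2}$ for this kernel.

Put $\sigma_d=1$ for $d\in J$ and $\sigma_d=-s$ otherwise, where $s=\theta/(1-\theta)$. These variables are independent, with mean zero and variance $s$. With $\mathcal A=\{A:v_A\ge e^T\}$, define

$$
G_J=\sum_{A\in\mathcal A}\ \prod_{d\in A}\sigma_dh_d\prod_{d\notin A}(1-\sigma_dh_d)=\sum_{B\in\mathcal A}c(B)\,\sigma_Bh_B.
$$

The second form holds because $\mathcal A$ is closed under taking supersets. Its coefficients do not depend on $J$, and $|c(B)|\le2^{|B|}$.

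Since $h_d(0)=0$, dominated convergence gives $\|h_d\|_J\to0$ for $d\notin J$ as $\varepsilon\to0$. Taking $\mathbf A$ independent of $J$, we obtain

$$
\mathbb E\|1-G_J\|_J^2\to\mathbb P(\mathbf A\cap J\notin\mathcal A)=\mathbb P(\mathbf A'\notin\mathcal A).
\tag{4}
$$

The matrix $\mathbf Z_{JJ'}=\sqrt{\mathbb P(J)\mathbb P(J')}\,L_{g_J}(G_{J'})$ has rank at most $M$, and by (2),

$$
\mathbb Eg_J(0)\le\mathbb E\|1-G_J\|_J+|\operatorname{tr}\mathbf Z|.
\tag{5}
$$

The products $\sigma_B$ are orthogonal random variables. Averaging over $J'$ therefore gives

$$
\|\mathbf Z\|_F^2=\mathbb E\sum_{B\in\mathcal A}c(B)^2s^{|B|}|L_{g_J}(h_B)|^2\le e^{-T}\,\mathbb E\sum_B(4s)^{|B|}v_B\,|L_{g_J}(h_B)|^2.
$$

By (F1), the last sum is at most the product of the largest eigenvalues of the Gram matrices of $(1,\sqrt{4sv_d}\,h_d)$ under kernel $J$. For $d\in J$ we have $4sv_dp_d\le\frac12$, so (F3) bounds this eigenvalue by $1+p_d$. For $d\notin J$ it tends to one. Hence

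$$
\limsup_{\varepsilon\to0}\|\mathbf Z\|_F^2\le e^{-T}\prod_d(1+\theta p_d).
$$

Combining this with (4), (5) and (F2) proves the lemma. ∎

*Proof of Theorem 3(ii).* Use $h=z^2/9$ as before, with $\theta=1/10$, $v_d=10$ and $T=(D/100)\log10$. The first term in Lemma 5 tends to zero, because $|\mathbf A'|$ is binomial with mean $D/90>D/100$. The second tends to zero because $1/100+1/90<(\log10)/100$. ∎

### 3.3 The Matérn-3/2 lower bounds

A Matérn-$\frac32$ process has no second derivative. We use instead the change in its slope across the interval. The following lemma is proved in Appendix A.

**Lemma 6.** *Let $\nu=\frac32$ and $\lambda,\eta\in(0,\frac14]$. On any unit interval containing $0$, there are test functions $h,a,b$ that satisfy (3) and the hypothesis of Lemma 4, with*

$$
(1-2\eta)(1-2\lambda)^2\frac\lambda4\le p\le\frac\lambda4,\qquad w^2=\frac{\eta^2}{64\lambda},\qquad\Lambda\le1+\lambda.
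$$

*Proof of Theorem 2(i) and (ii).* We first note that

$$
\sum_d\lambda_d=o(\mathcal E),\qquad\sum_d\lambda_d\log^2(1/\lambda_d)=o(\mathcal E^2).
\tag{6}
$$

The first relation follows from $\max_d\lambda_d\to0$. In the second, the terms with $\lambda_d\ge D^{-2}$ contribute at most $8\mathcal E\log D$, and the others contribute $O(D^{-1}\log^2D)$.

Take $\eta=\delta/5$ and $T=(1-4\eta)\mathcal E$, and use the functions of Lemma 6. For (i), apply Lemma 4. For (ii), apply Lemma 5 with $\theta=1-\eta$ and $v_d=\eta/(2\lambda_d)$, which meet its conditions for large $D$.

Both $\log w_{\mathbf A}^2$ and $\log v_{\mathbf A'}$ are sums of independent terms. Their means are at least $(1-3\eta-o(1))\mathcal E$, and their variances are $o(\mathcal E^2)$ by (6). Chebyshev's inequality shows that the first term of each lemma tends to zero. The square of the second term is at most

$$
\exp\Big(\log M-T+\sum_d\lambda_d\Big)\le e^{-(\eta-o(1))\mathcal E}.
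$$

None of these estimates depends on $x$. ∎

When $\lambda_d=c/\sqrt D$, the weights are all equal and $\mathbb E|\mathbf A|$ is of order $\sqrt D$. Chernoff's inequality can then replace Chebyshev's, and (i) becomes

$$
Q_{\mathcal F_M}(x)\le e^{-c'\sqrt D}\quad\text{for large }D,\text{ with }c'=c'(c,\delta)>0.
\tag{7}
$$

### 3.4 Sparse grids of frequencies

We return to the coordinates $[0,1]^D$. For each $d$, take nested closed subspaces $V_{d,0}\subset V_{d,1}\subset\cdots$ whose union is dense in the univariate RKHS. Given $x$, define independent random levels $I_d$ by $\mathbb P(I_d\le n)=Q_{V_{d,n}}(x_d)$.

Let $\mathcal N\subset\mathbb N_0^D$ be finite and closed under decreasing a coordinate. Then $V=\sum_{n\in\mathcal N}\bigotimes_dV_{d,n_d}$ is the orthogonal sum over $\mathcal N$ of the spaces $\bigotimes_d(V_{d,n_d}\ominus V_{d,n_d-1})$, with $V_{d,-1}=\{0\}$. Therefore

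$$
Q_V(x)=\mathbb P\big((I_1,\dots,I_D)\in\mathcal N\big).
\tag{8}
$$

Let $V_{d,n}$ be spanned by the sinusoids with frequencies $\pi j$, $|j|\le n$. The spacing is half that of Hensman et al., because functions of period one are not dense in the RKHS. The next lemma is also proved in Appendix A.

**Lemma 7.** *For $\nu\in\{\frac12,\frac32\}$ and $\lambda_d\le1$, we have $\mathbb P(I_d>0)\le\lambda_d/(2\nu+1)$ and $\mathbb P(I_d>n)\le C\lambda_d/(n+1)$, where $C$ is an absolute constant.*

*Proof of Theorem 2(iii) and Theorem 3(iii).* Use the frequencies $\pi j$, $j\in\mathbb Z^D$, for which

$$
\sum_{d:\,j_d\ne0}\log(j_d^2/\lambda_d)\le T.
\tag{9}
$$

Their number is at most

$$
e^T\prod_d\Big(1+2\lambda_d\sum_{n\ge1}n^{-2}\Big)\le\exp\Big(T+4\sum_d\lambda_d\Big).
$$

For any $\lambda'\le\lambda$, (8) gives $Q_V^{\lambda'}(x)=\mathbb P(X_1+X_2\le T)$, where

$$
X_1=\sum_{d:\,I_d>0}\log(1/\lambda_d),\qquad X_2=2\sum_{d:\,I_d>0}\log I_d.
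$$

By Lemma 7,

$$
\mathbb EX_2=2\sum_d\sum_{n\ge1}\mathbb P(I_d>n)\log(1+1/n)\le2C\sum_d\lambda_d.
$$

For $\nu=\frac32$ we also have $\mathbb EX_1\le\mathcal E$, and $\operatorname{var}X_1=o(\mathcal E^2)$ by (6). With $T=(1+\delta/2)\mathcal E$, the inequalities of Chebyshev and Markov prove Theorem 2(iii).

For $\nu=\frac12$ and $\lambda_d=c/D$, we have $\mathbb E(X_1+X_2)=O(\log D)$. By Markov's inequality, some $T=O(\varepsilon^{-1}\log D)$ suffices. ∎

## 4 Extending to isotropic kernels

Now let $\Omega$ be the closed ball of fixed radius $R$ about the origin. Let

$$
k(x)=\mathbb E\exp(-S^2|x|^2/2)
$$

for a fixed random variable $S\ge0$, so that $\omega=SZ$. By Schoenberg's theorem, these are all the continuous normalized radial kernels that are valid in every dimension.

We also enlarge the class of features. Let $\mathcal R_M$ consist of sums of $M$ terms, each a bounded measurable function of the projection of the input onto a subspace of dimension at most $\sqrt D$. This class contains $\mathcal F_M$, and all one-hidden-layer networks of width $M$ with continuous activations.

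**Theorem 8.** *Let $D\to\infty$ with $\log M/(\sqrt D\log D)\to\tau\in[0,\infty)$.*

*(i) For every such kernel,*

$$
\limsup_{D\to\infty}\ \sup_{x\in\Omega}Q_{\mathcal R_M}(x)\le\mathbb P(S\le4\tau/R).
$$

*(ii) For the Matérn-$\nu$ kernel and $\tau>0$, there are linear spaces $V\subset\mathcal F_M$ such that, uniformly in $x\in\Omega$,*

$$
Q_V(x)\to\mathbb P(S\le4\tau/R)=\mathbb P\Big(\chi^2_{2\nu}\ge\frac{\lambda^2R^2}{16\tau^2}\Big).
$$

In words, the best features explain just the variance carried by the squared-exponential components whose lengthscale $1/S$ is at least $R/(4\tau)$.

### 4.1 Band-limited functions

We say that $G$ has *type* $R'$ if it is bounded on $\mathbb R^D$ and extends to an entire function with $|G(z)|\le C(1+|z|)^ne^{R'|\operatorname{Im}z|}$ for some $C,n$. By the Paley–Wiener–Schwartz theorem, such a $G$ is the transform of a distribution supported in the ball of radius $R'$. An even univariate function of type $R'$ defines a radial function of the same type, because

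$$
2(\operatorname{Im}\sqrt{z\cdot z})^2=|z\cdot z|-\operatorname{Re}(z\cdot z)\le2|\operatorname{Im}z|^2.
$$

Write $\omega=ru$, where $r=|\omega|$ and $u$ is uniform on the sphere. Let $P_n(s)$ be the Taylor polynomial of $e^{is}$ of degree $n-1$. For $|x|\le R$ we have $\mathbb E(u\cdot x)^{2n}\le2^nn!\,(R^2/D)^n$, and so

$$
\mathbb E_u|e_x(ru)-P_n(ru\cdot x)|^2\le(2r^2R^2/D)^n/n!.
\tag{10}
$$

Appendix B proves the three remaining facts that we need.

**Lemma 9.** *Fix $\delta\in(0,1)$.*

*(a) Let $\zeta$ be smooth and even, with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-1-\delta,1+\delta]$. There are even entire functions $\psi_t$, $t\in\mathbb N$, with $|\psi_t(z)|\le Ce^{|\operatorname{Im}z|}$ for a common $C$. They satisfy $\psi_t(z)=1+O(z^{t+1})$ at zero, and $\psi_t(ts)\to\zeta(s)$ locally uniformly on $\mathbb R$.*

*(b) Given $\eta,\varepsilon>0$, for all large $D$ and every $x\in\Omega$ there is a function $E$ of type $\eta$ with $\|e_x-E\|\le\varepsilon$.*

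*(c) For the Matérn kernel there are numbers $\varepsilon_t\to0$, independent of $D$, with the following property. If $F$ is an even or odd univariate function of type $R$ with a zero of order at least $t$ at the origin, then*

$$
\mathbb E\big[|F(r)|^2\,\mathbf 1\{r\le(1-\delta)t/R\}\big]\le\varepsilon_t\,\mathbb E|F(r)|^2.
$$

### 4.2 Arbitrary projections

*Proof of Theorem 8(i).* Let $g\in\mathcal R_M$ have norm at most one and subspaces $U_1,\dots,U_M$. Suppose that $G$ has type less than $R$ and vanishes on every $U_m$. We claim that

$$
|g(x)|\le\|e_x-G\|.
\tag{11}
$$

Mollifying the corresponding distribution gives a measure $\gamma$ on $\Omega$. Its transform is $G$ times a factor that tends boundedly to one. The projection of $\gamma$ onto each $U_m$ has zero transform, so $\int g\,d\gamma=0$. The claim now follows from (2).

To construct $G$, fix $\tau'>\tau$, $R'<R$ and $\delta\in(0,1)$, and put $j=\lceil2\tau'\sqrt D\rceil$. Give the real homogeneous polynomials of degree $j$ the inner product of the uniform distribution on the sphere. This space has dimension $n_j=\binom{D+j-1}{j}\ge(D/j)^j$. By rotation invariance, the squares of any orthonormal basis sum to $n_j$ at every point of the sphere.

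Vanishing on one subspace $U_m$ imposes at most $2^{\sqrt D+j}$ linear conditions. Take an orthonormal basis of the polynomials that vanish on all the $U_m$, and let $Y$ be the sum of its squares divided by $n_j$. Then $0\le Y\le1$ on the sphere, and

$$
\mathbb E(1-Y(u))^2\le\mathbb E(1-Y(u))\le M\,2^{\sqrt D+j}(j/D)^j\to0.
$$

The limit holds because $j\log(D/j)=\tau'\sqrt D\log D-O(\sqrt D)$.

Using Lemma 9(a), define

$$
G_0(\omega)=\frac{1-\psi_{2j}(R'|\omega|)}{|\omega|^{2j}}\,Y(\omega)=(1-\psi_{2j}(R'r))\,Y(u).
$$

This function has type $R'$, vanishes on every $U_m$, and is bounded by $1+C$. Also

$$
\|1-G_0\|\le\|1-Y(u)\|+\|\psi_{2j}(R'r)\|.
$$

Since $r/\sqrt D\to S$ in probability,

$$
\|\psi_{2j}(R'r)\|^2\to\mathbb E\,\zeta\big(R'S/(4\tau')\big)^2\le\mathbb P\big(S\le4\tau'(1+\delta)/R'\big).
$$

Take $E$ from Lemma 9(b) with $\eta<R-R'$, and set $G=G_0E$. Then (11) gives $|g(x)|\le\|1-G_0\|+(1+C)\varepsilon$. These estimates are uniform in $g$ and $x$. Let $D\to\infty$, then $\varepsilon\to0$, and finally $\delta\downarrow0$, $\tau'\downarrow\tau$ and $R'\uparrow R$. ∎

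### 4.3 An optimal set of frequencies

*Proof of Theorem 8(ii).* Fix $0<\tau'<\tau$ and put $j=\lfloor2\tau'\sqrt D\rfloor$. Let $V_\varepsilon$ have the frequencies $\varepsilon m$, for $m\in\mathbb Z^D$ with $\sum_d|m_d|\le j$. Their number is at most

$$
\binom{2D+j}{j}\le\exp\big(\tau'\sqrt D\log D+O(\sqrt D)\big),
$$

which is below $M$ for large $D$.

Let $\mathcal P$ be spanned by the products of at most $j$ factors of the form $y_d$ or $y_d^2$. Replacing these factors by $\varepsilon^{-1}\sin\varepsilon y_d$ and $2\varepsilon^{-2}(1-\cos\varepsilon y_d)$ gives elements of $V_\varepsilon$. As $\varepsilon\to0$, they converge locally uniformly with all derivatives. They therefore converge in $\mathcal H$, which is a Sobolev space. Since $\mathcal P$ has finite dimension, we can choose $\varepsilon$ for each $D$ so that $Q_{V_\varepsilon}\ge Q_{\mathcal P}-1/D$ on $\Omega$.

The functions $\int k(\cdot-y)\,d\gamma(y)$ are dense in $\mathcal H$. Those orthogonal to $\mathcal P$ are therefore dense in $\mathcal P^\perp$, which has finite codimension. Consequently

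$$
(1-Q_{\mathcal P}(x))^{1/2}=\sup|\langle G,e_x\rangle|,
\tag{12}
$$

where $G$ ranges over test functions of norm at most one whose measure $\gamma$ annihilates $\mathcal P$.

Fix $n\in\mathbb N$ and $\delta\in(0,1)$, and put $t=2j-n$ and $r_0=(1-\delta)t/R$. For such a $G$, and a homogeneous harmonic polynomial $Y$ of degree $l<n$, let $F(r)=\mathbb E_u[G(ru)Y(u)]$. This function is even or odd and has type $R$. Its $m$th Taylor coefficient is a multiple of

$$
\int\mathbb E_u[(u\cdot y)^mY(u)]\,d\gamma(y).
$$

By the Funk–Hecke formula, the integrand is a multiple of $|y|^{m-l}Y(y)$ if $m-l$ is even and nonnegative, and is zero otherwise. It lies in $\mathcal P$ when $(m+l)/2\le j$, and in particular when $m\le t$.

Lemma 9(c) therefore applies to $F$. We sum its conclusion over an orthonormal basis of harmonics. This shows that the part of $G$ with harmonic degree below $n$ has squared norm at most $\varepsilon_t$ on $\{r\le r_0\}$.

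Now split

$$
e_x=\mathbf 1_{r>r_0}\,e_x+\mathbf 1_{r\le r_0}\big(e_x-P_n(\omega\cdot x)\big)+\mathbf 1_{r\le r_0}\,P_n(\omega\cdot x).
$$

By (10), the middle term has norm at most $\rho_n=((32\tau^2)^n/n!)^{1/2}$. The last term has harmonic degree below $n$ and norm at most $1+\rho_n$. So (12) is at most

$$
\mathbb P(r>r_0)^{1/2}+\rho_n+(1+\rho_n)\varepsilon_t^{1/2}.
$$

As $D\to\infty$, the probability tends to $\mathbb P(S>4\tau'(1-\delta)/R)$. Letting $n\to\infty$, $\delta\downarrow0$ and $\tau'\uparrow\tau$ along a diagonal sequence gives the required lower limit for $Q_V$. Part (i) supplies the matching upper limit. ∎

## 5 Computational complexity

The lower bounds are due to the form of the features. The processes themselves are easy to approximate. For an isotropic kernel of Section 4, one inducing point at the centre explains at least the fraction $k(Re_1)^2>0$ everywhere on the ball, whatever $D$ is. For product kernels we have the following result.

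**Proposition 10.** *Let $\nu\in\{\frac32,\frac52\}$ and $\lambda_d\le1$. Place inducing points at the vertices of $[0,1]^D$ with at most $n$ nonzero coordinates. These are at most $(D+1)^n$ points, and throughout the cube they leave residual variance at most*

$$
\frac14\sum_d\lambda_d^3+\frac{(\sum_d\lambda_d^2)^{n+1}}{(n+1)!}.
$$

*Proof.* In one dimension, $\operatorname{var}f'(s)\le\lambda^2$ and $\operatorname{var}(f'(s)-f'(t))\le4\lambda^3$ on $[0,1]$. For $\nu=\frac32$ this follows from (13) below. For $\nu=\frac52$ it follows from $\mathbb E\omega^2=\lambda^2/3$ and $\mathbb E\omega^4=\lambda^4$.

Conditioning on $f(0)$ thus leaves variance at most $\lambda^2$. Conditioning on $f(0)$ and $f(1)$ leaves at most $\lambda^3/4$, because

$$
f(x)-(1-x)f(0)-xf(1)=\int_0^x\!\!\int_x^1(f'(s)-f'(t))\,dt\,ds.
$$

Apply (8) with these two levels, followed by the whole RKHS. The residual variance is the probability that some $I_d$ equals two, or that more than $n$ of the $I_d$ are positive. A union bound finishes the proof. ∎

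With $\lambda_d=c/\sqrt D$, polynomially many inducing points therefore explain any fixed fraction $\theta\in(0,1)$. Table 1 gives the corresponding number of sinusoids.

| Kernel | Domain and parameters | Sinusoids needed |
|---|---|---|
| Product Matérn-$\frac12$ | unit cube, $\lambda_d=c/D$ | at most polynomial in $D$ |
| Product Matérn-$\frac32$ | unit cube, $\lambda_d=c/\sqrt D$ | $\exp\big((\frac c8+o(1))\sqrt D\log D\big)$ |
| Product Matérn-$\frac52$ | any box, any $\lambda_d$ | at least $\theta\,(9/8)^D$ |
| Isotropic Matérn-$\nu$ | ball, fixed $R$ and $\lambda$ | $\exp\big((\frac{\lambda R}{4\sqrt z}+o(1))\sqrt D\log D\big)$ |

*Table 1: The smallest number of sinusoids that explain a fraction $\theta$ of the variance throughout the domain. In the last row, $z$ is defined by $\mathbb P(\chi^2_{2\nu}\ge z)=\theta$.*

Suppose that $\log M$ falls short of the value in the second row by a fixed proportion, and that $B=O(N)$ with $N=e^{o(\sqrt D)}$. By (7) and Lemma 1, every predictive marginal of the optimized approximation then converges to the prior. This holds however the frequencies and $q(\mathbf u)$ are optimized.

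The grid (9) keeps the single pass through the data, since one set of frequencies serves every $\lambda'\le\lambda$. The decomposition behind (8) also shows that its inducing variables can be made independent using only univariate Cholesky factors.

## 6 Discussion and future directions

For product Matérn-$\frac32$ kernels with long lengthscales, sparse frequency sets improve greatly on the full grid, and optimizing the frequencies brings no further gain in the leading exponent. For orders $\frac32$ and $\frac52$, either defining property of VFF forces a superpolynomial cost in the scaling of Table 1. It is enough that the features are sinusoidal, or that they are fixed before the lengthscales are learned.

The lower bounds assume that the features come from valid inducing variables for the stated prior and have the prescribed form on a whole cube or ball. They do not cover methods that change the prior or approximate the objective, such as random Fourier features or the method of Cheema and Rasmussen (2024). Nor do they cover additive priors, or features defined only on a sphere. The constants in Theorem 3 are not claimed to be sharp, and the frequencies in Section 4.3 are chosen without regard to numerical conditioning.

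Two questions seem worth pursuing. The first is the threshold for product kernels of other orders $\nu\le2$. The second is how thin a neighbourhood of the data must be before polynomially many sinusoids suffice, and whether the RKHS Gram matrix on such a set remains tractable.

## Appendix A. Univariate Matérn calculations

### A.1 Proof of Lemma 6

Here $k(t)=(1+\lambda|t|)e^{-\lambda|t|}$ and $-k''(t)=\lambda^2(1-\lambda|t|)e^{-\lambda|t|}$. For $|t|\le1$ and $\lambda\le1$, we have $|k'(t)|\le\lambda^2$ and $\lambda^2(1-2\lambda|t|)\le-k''(t)\le\lambda^2$. Hence

$$
\operatorname{var}(f(t)-f(0))\le\lambda^2t^2,\qquad\operatorname{var}(f'(t)-f'(0))\le4\lambda^3|t|.
\tag{13}
$$

Let the interval be $[y_0,y_0+1]$. After a reflection we may assume that it contains $[0,\frac12]$. Put $l=1-2\eta$ and

$$
\alpha=e^{i\eta\omega}-1,\qquad\beta=e^{i(y_0+l)\omega}-e^{iy_0\omega}.
$$

The functions $\alpha$, $\beta$, $\alpha\beta$ and $\alpha^2\beta$ are all test functions. The random variable corresponding to $\alpha\beta$ is

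$$
X=\int_0^\eta\big(f'(y_0+l+s)-f'(y_0+s)\big)\,ds.
$$

By (13), $\operatorname{var}X\le4\eta^2l\lambda^3$. Also

$$
|\operatorname{cov}(X,f(0))|=\Big|\int_0^\eta\!\!\int_0^lk''(y_0+s+t)\,dt\,ds\Big|\ge\eta l\lambda^2(1-2\lambda).
$$

Let $c=\operatorname{cov}(X,f(0))/\operatorname{var}X$ and $h=c\alpha\beta$. Then (3) holds with $p=\operatorname{cov}(X,f(0))^2/\operatorname{var}X$, which gives the lower bound on $p$.

Applying (2) to $g=1$ and $G=1-h$ gives $1\le(1+\lambda/4)(1-p)$, so $p\le\lambda/4$. It follows that

$$
|c|=\frac p{|\operatorname{cov}(X,f(0))|}\le\frac1{2\eta l\lambda}.
$$

Define

$$
a=\frac{\eta c\beta}2,\qquad b=\frac{\alpha(1-h)}{4\sqrt\lambda},\qquad w=\frac\eta{8\sqrt\lambda},
$$

so that $ab=wh(1-h)$.

From $\|\beta\|\le\lambda l$ and $|\langle1,\beta\rangle|\le\lambda^2l$ we get $\|a\|\le\frac14$ and

$$
|\langle1-h,a\rangle|\le\lambda/4+\sqrt p/4\le\sqrt\lambda/4.
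$$

Next, $\|\alpha(1-h)\|\le\lambda\eta+2\sqrt p\le2\sqrt\lambda$, so $\|b\|\le\frac12$. The function $|1-h|^2$ is even, $\operatorname{Im}\alpha$ is odd, and $\operatorname{Re}\alpha=-|\alpha|^2/2$. Therefore

$$
|\langle1-h,b\rangle|=\frac{\|\alpha(1-h)\|^2}{8\sqrt\lambda}\le\frac{\sqrt\lambda}2.
$$

Finally, $\|wh\|^2\le\eta^2/256$ and $wh\perp1-h$. By (F3), $\Lambda\le1+2(\lambda/16+\lambda/4)\le1+\lambda$. ∎

### A.2 Proof of Lemma 7

The first claim holds because $\mathbb P(I_d=0)=\|1\|_{\mathcal H}^{-2}$.

For the second, let $s=\nu+\frac12$. By (1), $\|g\|_{\mathcal H}^2\le C\lambda^{1-2s}\|g\|^2_{W^{s,2}[0,1]}$. Multiply $k(\cdot-x)-1$ by a fixed smooth function that equals one on $[0,1]$ and is supported in $(-\frac12,\frac32)$. The derivatives of the product up to order $s$ are $O(\lambda^s)$, and the derivative of order $s$ has total variation $O(\lambda^s)$.

With period two, the $j$th Fourier coefficient of the product is therefore $O(\lambda^s|j|^{-s-1})$. The $n$th partial sum has squared $W^{s,2}$ error $O(\lambda^{2s}/(n+1))$. Adding the constant one gives an element of $V_{d,n}$ whose squared distance in $\mathcal H$ from $k(\cdot-x)$ is $O(\lambda/(n+1))$. ∎

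## Appendix B. Proof of Lemma 9

**(a)** Write $\zeta(s)=\int\hat\zeta(\vartheta)e^{is\vartheta}\,d\vartheta$, where $\hat\zeta$ is an even Schwartz function. Define

$$
\psi_t(z)=\int\hat\zeta(\vartheta)\exp\big(iz\sin(\vartheta/t)\big)\,d\vartheta.
$$

This function is even and entire, is bounded by $\|\hat\zeta\|_1e^{|\operatorname{Im}z|}$, and equals one at zero.

For $1\le m\le t$, the function $\sin^m(\vartheta/t)$ is a combination of the $e^{in\vartheta/t}$, $|n|\le t$, with coefficients that sum to zero. Each of these exponentials integrates against $\hat\zeta$ to $\zeta(n/t)=1$. So the $m$th Taylor coefficient of $\psi_t$ vanishes. The convergence follows from $|t\sin(\vartheta/t)-\vartheta|\le|\vartheta|^3/(6t^2)$.

**(b)** Let $\varphi$ be an even Schwartz probability density of type $\eta$. For $K>0$, let $b$ be the convolution of $\varphi$ with the indicator of $[-2K\sqrt D,2K\sqrt D]$. Then $E(\omega)=b(|\omega|)P_n(\omega\cdot x)$ has type $\eta$.

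We have $0\le b\le1$ and $\limsup_D\|1-b\|^2\le\mathbb P(S\ge K)$. For $r\ge3K\sqrt D$ we also have $b(r)\le\int_{r/3}^\infty\varphi$, which decays faster than any power of $r$. By (10),

$$
\limsup_{D\to\infty}\ \sup_{x\in\Omega}\|e_x-E\|\le\mathbb P(S\ge K)^{1/2}+\big((18K^2R^2)^n/n!\big)^{1/2}.
$$

Choose $K$ large, and then $n$ large.

**(c)** Let $m=\lceil\nu+\frac12\rceil$, $t>m$, $r_0=(1-\delta)t/R$ and $F_1(r)=F(r)/r^m$. The function $F_1$ is entire, of exponential type at most $R$, and square integrable. By the Paley–Wiener theorem,

$$
F_1(r)=\int_{-1}^1\phi(s)e^{iRrs}\,ds,\qquad\int_{\mathbb R}|F_1|^2=\frac{2\pi}R\int_{-1}^1|\phi|^2.
$$

The zero of $F_1$ at the origin makes $\phi$ orthogonal to the polynomials of degree below $t-m$.

Choose $y>0$ with $(1-\delta)\sinh y<y$. Shifting the contour shows that the $n$th Fourier coefficient of $e^{iRr\cos\vartheta}$ is at most $e^{R|r|\sinh y-|n|y}$ in modulus. For $|r|\le r_0$, the Chebyshev series of $e^{iRrs}$, truncated below degree $t-m$, thus has uniform error $O(e^{-ct})$ for some $c>0$. The Cauchy–Schwarz inequality gives

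$$
\int_{|r|\le r_0}|F_1|^2\le O(te^{-2ct})\int_{\mathbb R}|F_1|^2.
$$

Since $|F_1|$ is even, it follows that $\int_0^{r_0}|F_1|^2\le\varepsilon_t\int_{r_0}^\infty|F_1|^2$, with $\varepsilon_t\to0$.

Let $\varrho$ be the density of $r$. The weight

$$
W(r)=r^{2m}\varrho(r)\propto r^{2m-2\nu-1}(1+\lambda^2/r^2)^{-\nu-D/2}
$$

is increasing. Therefore

$$
\int_0^{r_0}|F|^2\varrho\le W(r_0)\int_0^{r_0}|F_1|^2\le\varepsilon_tW(r_0)\int_{r_0}^\infty|F_1|^2\le\varepsilon_t\int_0^\infty|F|^2\varrho.\qquad∎
$$
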